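# Existence of solutions under weak center-Lipschitz conditions: sharp thresholds that depend on the Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract** The weak Lipschitz conditions for the double step Secant method allow two different center-Lipschitz constants, one for each argument of the divided difference. We ask how large the first step $\eta$ may be if these conditions are to force a solution. The operator is defined on a whole real Banach space, and the two non-central Lipschitz constants are finite but unrestricted. Two explicit thresholds $\eta_\infty\le\eta_f$ arise, which coincide when the center constants are equal. In finite dimension the necessary and sufficient condition is $\eta\le\eta_f$. In infinite-dimensional Hilbert spaces and in $L^p[0,1]$, $1<p<\infty$, it is $\eta\le\eta_\infty$. Apart from the case of equality, the same holds in $L^1[0,1]$, $L^\infty[0,1]$, $c_0$ and $C[0,1]$. In Tsirelson's infinite-dimensional space, however, the condition is again $\eta\le\eta_f$. Under the center condition alone, the threshold is $\eta_\infty$ in every infinite-dimensional space. Explicit unsolvable equations are given whose discretizations satisfy the same conditions and are all solvable.

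**Keywords** Double step Secant method; Divided differences; Center-Lipschitz condition; Existence region; Fixed points; Tsirelson space

**Mathematics Subject Classification** 65J15 · 47H10 · 46B20

## 1 Introduction

Consider the equation
$$H(x)=0, \tag{1}$$
where $H:\mathcal D\subseteq\mathcal X\to\mathcal Y$, the spaces $\mathcal X,\mathcal Y$ are nonzero real Banach spaces, and $\mathcal D$ is open and convex. Suppose that operators $[x,y;H]\in L(\mathcal X,\mathcal Y)$ with $[x,y;H](x-y)=H(x)-H(y)$ are given for all $x,y\in\mathcal D$. The double step Secant method is
$$x_{n+1}=x_n-A_n^{-1}H(x_n),\qquad y_{n+1}=x_{n+1}-A_n^{-1}H(x_{n+1}),\qquad A_n=[x_n,y_n;H]. \tag{2}$$
Its semilocal convergence was analyzed by Ren and Argyros [2]. Kumar, Gupta, Martínez and Singh [1] then studied it under the following conditions, imposed for all $x,y,u,v\in\mathcal D$:

- **(C1)** $\|x_0-y_0\|\le s$;
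- **(C2)** $A_0^{-1}\in L(\mathcal Y,\mathcal X)$;
- **(C3)** $\|A_0^{-1}H(x_0)\|\le\eta$;
- **(C4)** $\|A_0^{-1}([x,y;H]-A_0)\|\le k_0\|x-x_0\|+k\|y-y_0\|$;
- **(C5)** $\|A_0^{-1}([x,y;H]-[u,v;H])\|\le k_1\|x-u\|+k_2\|y-v\|$.

The distinctive feature of [1] is that the two arguments carry different constants.

Every semilocal theorem proves that (1) has a solution, so no convergence criterion can reach beyond the parameters that force solvability. When all four constants equal $k$, these parameters are described by the classical condition $ks+2\sqrt{k\eta}\le1$. This is the Secant analogue of Kantorovich's condition [3]; see Potra [4] and Potra and Pták [5]. Later criteria, such as those in [1,2,6], use center constants and are sufficient conditions. None of these criteria depends on the space. In finite dimension, Kantorovich's theorem has been compared with topological existence theorems in [7].

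The aim of this paper is to find which values of $k_0,k,\eta,s$ force a solution when $k_0\ne k$. Fix $k_0,k,\eta>0$ and $s\ge0$. We consider two classes of triplets $(H,x_0,y_0)$:

- $\mathcal C_0$ consists of those satisfying (C1)–(C4). No differentiability is assumed.
- $\mathcal C$ consists of those which also satisfy (C5) for some finite $k_1,k_2$. Then $H'(x)=[x,x;H]$ exists and is Lipschitz.

A class is called *solvable on $\mathcal X$* if (1) has a solution for each of its members with $\mathcal D=\mathcal X$. Put
$$\kappa=\min\{k_0,k\},\quad R=\frac{(1-ks)_+}{k_0+k},\quad \eta_f=\frac{(1-\kappa s)_+^2}{4\kappa},\quad \eta_\infty=R(1-\kappa s-\kappa R). \tag{3}$$
Then $\eta_\infty=\eta_f$ if $k_0=k$, whereas $\eta_\infty<\eta_f$ if $k_0\neq k$ and $\kappa s<1$. For $s=0$,
$$\eta_f=\frac1{4\min\{k_0,k\}},\qquad \eta_\infty=\frac{\max\{k_0,k\}}{(k_0+k)^2},$$
so the ratio of the thresholds can be arbitrarily large. Table 1 summarizes Theorems 1–3.

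**Table 1** Existence regions

| Space | Class | Solvable if | Not solvable if |
|---|---|---|---|
| finite-dimensional | $\mathcal C_0$, $\mathcal C$ | $\eta\le\eta_f$ | $\eta>\eta_f$ |
| any infinite-dimensional | $\mathcal C_0$ | $\eta<\eta_\infty$ | $\eta>\eta_\infty$ |
| infinite-dimensional Hilbert; $\ell^p$, $L^p[0,1]$ with $1<p<\infty$ | $\mathcal C$ | $\eta\le\eta_\infty$ | $\eta>\eta_\infty$ |
| $\ell^1$, $L^1[0,1]$, $L^\infty[0,1]$, $c_0$, $C[0,1]$ | $\mathcal C$ | $\eta<\eta_\infty$ | $\eta>\eta_\infty$ |
| Tsirelson's space $T^*$ | $\mathcal C$ | $\eta\le\eta_f$ | $\eta>\eta_f$ |

Thus (C5) with unspecified constants does not move the threshold in the classical spaces listed. In $T^*$ it restores the whole finite-dimensional existence region.

The proofs draw on nonlinear functional analysis. Benyamini and Sternfeld [8] and Lin and Sternfeld [9] constructed Lipschitz maps without fixed points, and Lemma 3 below is a smooth variant of the construction along a ray in [9]. Smooth failures of Brouwer's theorem, in spaces with smooth bump functions, are discussed in [10]. Lowering a Lipschitz constant by averaging with the identity is a standard device [11]. The weak continuity of uniformly smooth functions on spaces such as $c_0$ and $T^*$ comes from the work of Hájek [12,13] and of Choi, Hájek and Lee [14]. We give a short proof of the case we need. To our knowledge, the sharp thresholds for $k_0\ne k$ and their dependence on the space are new.

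Section 2 contains the elementary existence results. Unsolvable equations are constructed in Section 3, and Tsirelson's space is treated in Section 4. Examples and conclusions follow in Sections 5 and 6.

## 2 Existence under the center-Lipschitz condition

Let $\eta\le\eta_f$. Denote by $t^*$ the smaller root of $t=\eta+\kappa t(t+s)$, and put
$$\delta=k_0t^*+k(t^*+s).$$
The function $t(1-\kappa s-\kappa t)$ is strictly increasing on $[0,(1-\kappa s)/(2\kappa)]$. This interval contains $t^*$ and $R$, where the function takes the values $\eta$ and $\eta_\infty$. Hence
$$\delta-1\ \text{ has the same sign as }\ \eta-\eta_\infty. \tag{4}$$

For a triplet in $\mathcal C_0$, write $G(x)=x-A_0^{-1}H(x)$ and $E(x,y)=I-A_0^{-1}[x,y;H]$. The solutions of (1) are the fixed points of $G$, and
$$G(x)-G(y)=E(x,y)(x-y),\qquad \|E(x,y)\|\le k_0\|x-x_0\|+k\|y-y_0\|. \tag{5}$$

**Lemma 1** *Let $\eta\le\eta_f$, $(H,x_0,y_0)\in\mathcal C_0$ and $\overline{\mathcal B}(x_0,t^*)\subseteq\mathcal D$. Then $G$ maps this closed ball into itself and is $\delta$-Lipschitz on it.*

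**Proof:** Since $E(x_0,y_0)=0$, we have $G(y_0)=G(x_0)$. Therefore
$$G(x)-G(x_0)=E(x,y_0)(x-y_0)=E(x_0,x)(x-x_0).$$
Estimating both expressions by (5) gives
$$\|G(x)-G(x_0)\|\le\kappa\|x-x_0\|\,\|x-y_0\|.$$
On the ball, it follows that $\|G(x)-x_0\|\le\eta+\kappa t^*(t^*+s)=t^*$. The Lipschitz bound follows from (5). ∎

So the invariant ball depends only on the smaller center constant, while contractivity depends on both.

**Theorem 1** *(a) If $\eta>\eta_f$, then $\mathcal C$ is not solvable on any $\mathcal X$.*

*(b) Under the hypotheses of Lemma 1, equation (1) has a solution in $\overline{\mathcal B}(x_0,t^*)$ in each of the following cases:*

1. *$\dim\mathcal X<\infty$;*
2. *$\eta<\eta_\infty$;*
3. *$\eta=\eta_\infty$ and $\mathcal X$ is uniformly convex;*
4. *$k_0=k$.*

**Proof:** (a) Choose $e\in\mathcal X$ and $f\in\mathcal X^*$ with $\|e\|=\|f\|=f(e)=1$. Put $s'=\min\{s,1/\kappa\}$, $x_0=0$, $y_0=-s'e$ and
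$$H(x)=x-\big(\eta+\kappa f(x)(f(x)+s')\big)e,\qquad [x,y;H]v=v-\kappa\big(f(x)+f(y)+s'\big)f(v)e.$$
Then (C1)–(C5) hold with $A_0=I$. A zero of $H$ would give a real root of $t=\eta+\kappa t(t+s')$. There is none, since $(1-\kappa s')^2<4\kappa\eta$.

(b) By Lemma 1 and (4), cases 1 and 2 follow from Brouwer's theorem and the contraction principle. Case 3 follows from the Browder–Göhde theorem [11]: a nonexpansive self-map of a nonempty bounded closed convex subset of a uniformly convex space has a fixed point.

Case 4 is the classical majorant argument. Let $z_0=x_0$, $z_{n+1}=G(z_n)$, $t_0=0$ and $t_{n+1}=\eta+\kappa t_n(t_n+s)$. Then $t_n\uparrow t^*$ and $\|z_1-z_0\|\le t_1$. By (5) and induction,
$$\|z_{n+1}-z_n\|\le\kappa(t_n+t_{n-1}+s)(t_n-t_{n-1})=t_{n+1}-t_n .$$
Thus $z_n$ converges to a fixed point of $G$. ∎

## 3 Equations without solutions

A map is called *bounded* if its range is bounded, and *of class $C^{1,1}$* if its Fréchet derivative is globally Lipschitz. The next lemma inserts a small copy of a fixed-point-free map into a quadratic equation, keeping the prescribed constants $k_0,k,\eta,s$ exactly.

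**Lemma 2** *Let $\eta\le\eta_f$. Suppose that $N:\mathcal X\to\mathcal X$ is bounded, has no fixed point, and is $L$-Lipschitz with $L<\delta$. Then some member of $\mathcal C_0$ with $\mathcal D=\mathcal Y=\mathcal X$ has no zero. If $N$ is $C^1$, then $H$ can be taken $C^1$. If $N$ is $C^{1,1}$, then the member can be taken in $\mathcal C$.*

**Proof:** Take $e,f$ as in Theorem 1, and put $x_0=0$, $y_0=-se$.

*Step 1: a scalar function.* For $0<\mu<\kappa$, let $Q(t)=\eta+\mu t(t+s)$ and let $t_\mu$ be the smaller fixed point of $Q$. Since $t_\mu\to t^*$ as $\mu\to\kappa$, we can fix $\mu$ and $r_0\in(0,t_\mu)$ with
$$L':=k_0r_0+k(r_0+s)>L.$$
We have $Q(t)>t$ for $t\le r_0$. Choose $r_1\in(r_0,Q(r_0))$ and a smooth $\omega:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,r_0]$ and to $0$ on $[r_1,\infty)$. Define
$$c(t)=\eta+\int_0^tQ'(u)\,\omega(u)\,du .$$
Then $c=Q$ on $(-\infty,r_0]$, and $c$ is nondecreasing on $[0,\infty)$. On $[r_1,\infty)$ it equals a constant $r\ge Q(r_0)>r_1$. Hence $r$ is the only fixed point of $c$.

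The mean value $c[\alpha,\beta]$ of $c'$ between $\alpha$ and $\beta$ satisfies
$$|c[\alpha,\beta]|\le\mu(|\alpha|+|\beta+s|). \tag{6}$$
Indeed, $c'\le Q'$ gives $c[\alpha,\beta]\le\mu(\alpha+\beta+s)$, with equality if $\alpha,\beta\le r_0$. It remains to bound $c[\alpha,\beta]$ from below when $v=\max\{\alpha,\beta\}>r_0$. Let $u=\min\{\alpha,\beta\}$. If $u\ge-s$, then $c[\alpha,\beta]\ge0$, because $c\le\eta$ on $[-s,0]$ and $c$ is nondecreasing on $[0,\infty)$. If $u<-s$, then
$$c[\alpha,\beta]\ge\frac{\eta-Q(u)}{v-u}\ge-\mu|u+s|.$$
In this case $|u+s|\le|u|$, so (6) follows whether $u=\alpha$ or $u=\beta$.

*Step 2: the operator.* Put $d=r-r_1$ and $M=\sup\|N\|$. Choose $w\in(0,d/2)$ with
$$4L'w/d\le(\kappa-\mu)r_0. \tag{7}$$
Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ for $|t-r|\le w/2$ and to $0$ for $|t-r|\ge w$. Choose $\varepsilon>0$ with $\varepsilon M\le w/2$ and $\varepsilon M\sup|\chi'|\le L'-L$. Set
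$$V(x)=\varepsilon\chi(f(x))\,N\!\left(\frac{x-re}{\varepsilon}\right),\qquad G(x)=c(f(x))e+V(x),\qquad H(x)=x-G(x).$$
The map $V$ is $L'$-Lipschitz and vanishes outside the slab $S=\{x:|f(x)-r|<w\}$.

Suppose that $G(x)=x$. If $x\notin S$, then $f(x)=c(f(x))$, so $f(x)=r$, a contradiction. If $x\in S$, then $x-re=V(x)$. This gives $|f(x)-r|\le w/2$ and $\chi(f(x))=1$, so $(x-re)/\varepsilon$ is a fixed point of $N$, again a contradiction. Thus $H$ has no zero.

*Step 3: the center condition.* Let $\alpha=f(x)$ and $\beta=f(y)$, and let $\theta$ be the measure of $\{u\in[0,1]:y+u(x-y)\in S\}$. We claim that
$$|c[\alpha,\beta]|+L'\theta\le k_0|\alpha|+k|\beta+s|\le k_0\|x-x_0\|+k\|y-y_0\|. \tag{8}$$
The second inequality is clear. For the first, there are three cases.

- If $\theta=0$, use (6).
- If $\alpha,\beta\in[r-d,r+d]$, then $c[\alpha,\beta]=0$ and $\alpha,\beta>r_0$. The definition of $L'$ gives the claim.
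- Otherwise the segment meets $S$, and one of $\alpha,\beta$ is farther than $d$ from $r$. Then $|\alpha-\beta|\ge d/2$, so $\theta\le4w/d$. Also $\max\{\alpha,\beta\}>r_0$, so $|\alpha|+|\beta+s|\ge r_0$. Now add (6) and (7).

If $N$ is $C^1$, define $E(x,y)=\int_0^1G'(y+u(x-y))\,du$. Its norm is at most the left side of (8).

If $N$ is only Lipschitz, we still have $\|G(x)-G(y)\|\le(|c[\alpha,\beta]|+L'\theta)\|x-y\|$. Put $E(x,x)=0$. For $x\neq y$, choose a norm-one functional $g$ with $g(x-y)=\|x-y\|$, and put
$$E(x,y)v=\frac{g(v)}{\|x-y\|}\,\big(G(x)-G(y)\big).$$

In both cases (5) holds. With $[x,y;H]=I-E(x,y)$ we obtain $A_0=I$ and $H(x_0)=-\eta e$, so (C1)–(C4) hold. If $N$ is $C^{1,1}$, then $G'$ is Lipschitz, and (C5) holds with $k_1=k_2=\frac12\operatorname{Lip}G'$. ∎

We next construct suitable maps $N$. Cutting off with a function of the norm would destroy smoothness in spaces such as $\ell^1$, so we use a map whose values have few nonzero coordinates. Coordinates of sequences are written $x(i)$, $i\ge0$, and $e_i$ are the unit vectors. Fix a smooth nondecreasing $\sigma:\mathbb R\to[0,1]$ with $\sigma=0$ on $(-\infty,1/8]$ and $\sigma=1$ on $[1/4,\infty)$.

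**Lemma 3** *For every even integer $q\ge2$ there is a Lipschitz map $W:\ell^q\to\ell^1$ of class $C^{1,1}$ such that $\|W(x)\|_1=1$ for all $x$, and*
$$\|W(x)-x\|_\infty>1/16\quad\text{whenever }\|x\|_q\le1. \tag{9}$$
*In particular, $W$ has no fixed point.*

**Proof:** Define a curve $\gamma:\mathbb R\to\ell^1$ by $\gamma(t)=e_0$ for $t\le0$ and
$$\gamma(i+t)=(1-\sigma(t))e_i+\sigma(t)e_{i+1},\qquad i\ge0,\quad 0\le t\le1.$$
It is smooth with bounded derivatives. The vector $\gamma(t)$ is supported on indices $i$ with $|i-t_+|<1$. Put
$$a(x)=\sum_i\sigma(x(i)),\qquad b(x)=\sum_{j\ge i+2}\sigma(2x(i))\,\sigma(2x(j)),$$
$$\zeta(x)=\sigma(a(x))\,\big(1-\sigma(b(x))\big)\,\big(1-\sigma(\|x\|_q^q-1)\big).$$
The sums are locally finite, so $\zeta$ is smooth. Where $\zeta=0$, put $W=e_0$. Where $\zeta>0$, put
$$\tau(x)=\frac1{a(x)}\sum_i i\,\sigma(x(i)),\qquad W=\sigma(\zeta)\,\gamma\big(\tau-3+6\sigma(\zeta/2)\big)+(1-\sigma(\zeta))\,e_0 .$$
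Each value of $W$ is a probability vector, and $W=e_0$ on the open set $\{\zeta<1/8\}$.

Let $\zeta(x)>0$. Then $a(x)>1/8$, $b(x)<1$ and $\|x\|_q^q<2$. At most $2\cdot16^q$ coordinates of $x$ are at least $1/16$, and only these enter $a$ and $b$ near $x$. Since $b(x)<1$, the indices with $x(i)\ge1/8$ lie in a set $\{j,j+1\}$. Near $x$ we therefore have
$$\tau(z)=j+\sigma(z(j+1))/a(z).$$
Hence the first two derivatives of $\zeta$ and $\tau$ at $x$ are bounded by a constant independent of $x$. It follows that $W$ is Lipschitz and $C^{1,1}$.

Suppose that $\|x\|_q\le1$ and $\|W(x)-x\|_\infty\le1/16$. If $\zeta(x)>0$, then some coordinate $x(i)$ exceeds $1/8$. Consequently,
$$W(x)(i)>0\quad\text{for some } i\text{ with }|i-\tau(x)|\le1. \tag{10}$$

Assume first that $W(x)$ lies on the curve $\gamma$. Then $x(i)\le1/16$ outside two adjacent indices, and one coordinate is at least $7/16$. Thus $b(x)=0$, $a(x)\ge1$ and $\zeta(x)=1$. This gives $W(x)=\gamma(\tau+3)$, contrary to (10).

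Assume next that $W(x)$ is not on the curve. Then $0<\sigma(\zeta)<1$, so $\sigma(\zeta/2)=0$. Moreover $\tau>3$, since otherwise $W(x)=e_0$. The support of $W(x)$ then lies in $\{0\}\cup(\tau-4,\tau-2)$, again contrary to (10). ∎

**Theorem 2** *(a) If $\eta>\eta_\infty$, then $\mathcal C_0$ is not solvable on any infinite-dimensional space.*

*(b) If $\eta>\eta_\infty$, then $\mathcal C$ is not solvable on any of the following: an infinite-dimensional Hilbert space, $\ell^p$ with $1\le p<\infty$, $L^p[0,1]$ with $1\le p\le\infty$, $c_0$, and $C[0,1]$.*

*(c) For each infinite-dimensional superreflexive space $\mathcal X$ there is $\delta_{\mathcal X}<\infty$ such that $\mathcal C$ is not solvable on $\mathcal X$ when $\eta\le\eta_f$ and $\delta>\delta_{\mathcal X}$.*

**Proof:** In (a) and (b) we may assume $\eta\le\eta_f$, by Theorem 1(a). Then $\delta>1$ by (4). By Lemma 2, it suffices to find bounded fixed-point-free maps with Lipschitz constant at most $1+O(\varepsilon)$, where $\varepsilon\in(0,1)$ is arbitrary. In (b) they must be of class $C^{1,1}$.

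Choose a smooth $\lambda:[0,\infty)\to[0,1]$ with bounded support, such that $\lambda=1$ on $[0,1]$ and $t|\lambda'(t)|\le\varepsilon$. One may take $\lambda(t)=1-\sigma(\varepsilon'\ln t)$ with $\varepsilon'>0$ small. The map $J(x)=\lambda(\|x\|)x$ is bounded. For $\|x\|\ge\|y\|$ it satisfies
$$\|J(x)-J(y)\|\le\|x-y\|+\big|\lambda(\|x\|)-\lambda(\|y\|)\big|\,\|y\|\le(1+\varepsilon)\|x-y\|.$$

(a) By [8,9], the closed unit ball of every infinite-dimensional Banach space has a Lipschitz self-map without fixed points. Compose it with the radial retraction to obtain a Lipschitz fixed-point-free map $F$ from $\mathcal X$ into that ball. Put $N=(1-\varepsilon)J+\varepsilon F$. A fixed point of $N$ satisfies $\|x\|\le(1-\varepsilon)\|x\|+\varepsilon$. Then $J(x)=x$ and $F(x)=x$, which is impossible.

(b) *The space $\ell^p$.* Take $W$ from Lemma 3 with $q\ge p$, and regard it as a map of $\ell^p$ into itself. Let $h=\varepsilon/32$, and let $\phi$ be the odd function with
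$$\phi'(t)=\min\{(|t|/h-1)_+,\,1\}.$$
Then $|\phi(t)|\le|t|$ and $|\phi(t)-t|\le2h$. The map $\Phi(x)=(\phi(x(i)))_i$ is nonexpansive and $C^{1,1}$ on $\ell^p$.

We check that $J\circ\Phi$ is $C^{1,1}$. Put $\nu(x)=\|\Phi(x)\|_p^p$. For $p\le2$, the scalar function $|\phi|^p$ has a Lipschitz derivative and vanishes near $0$. Hence $\nu$ is $C^{1,1}$ on $\ell^2$, and therefore on $\ell^p$. For $p\ge2$, the derivative of $\|\cdot\|_p^p$ is Lipschitz on bounded sets. In both cases $\|\nu'\|\le p\|\Phi\|^{p-1}$, and $\nu'$ is locally Lipschitz with a uniform constant on each set $\{\|\Phi\|<\text{const}\}$. Now $J\circ\Phi=\lambda(\nu^{1/p})\Phi$, where $t\mapsto\lambda(t^{1/p})$ is smooth with bounded support. The assertion follows from the product rule.

Put $N=(1-\varepsilon)J\circ\Phi+\varepsilon W$. If $N(x)=x$, then
$$|x(i)|\le(1-\varepsilon)|x(i)|+\varepsilon|W(x)(i)|\quad\text{for all } i.$$
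So $\|x\|_1\le1$ and $J(\Phi(x))=\Phi(x)$. Consequently
$$\|W(x)-x\|_\infty\le\varepsilon^{-1}\|\Phi(x)-x\|_\infty\le1/16,$$
which contradicts (9).

*Hilbert spaces and $L^p[0,1]$, $p<\infty$.* These contain an isometric copy of $\ell^2$, respectively $\ell^p$, that is the range of a norm-one projection $P$. Use $N\circ P$.

*The remaining spaces.* Let $\psi$ be a smooth odd function with $0\le\psi'\le1$, such that $\psi(t)=t$ on $[-1,1]$ and $\psi$ is constant on $[2,\infty)$.

On $c_0$, take $N(x)(i)=\psi(x(i))+2^{-i}$. A fixed point would have $|x(i)|>1$ for every $i$, which is impossible.

On $C[0,1]$ or $L^\infty[0,1]$, let $u_i(t)=\cos((i+1)\pi t)$. Define bounded operators $T:\mathcal X\to\ell^2$ and $U:\ell^1\to\mathcal X$ by
$$(Tx)(i)=2\int_0^1x(t)u_i(t)\,dt,\qquad Ue_i=u_i.$$
Then $\|U\|=1$ and $TUe_i=e_i$. With $q=2$, take
$$N(x)=(1-\varepsilon)\,\psi\circ x+\varepsilon\, UW(Tx).$$
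A fixed point has $\|x\|\le1$, and hence $x=UW(Tx)$. Then $Tx=W(Tx)$, which is impossible.

(c) The dual $\mathcal X^*$ is superreflexive. Let $(f_i)$ be a normalized basic sequence in it. By James's theorem [15], there are $r>1$ and $K$ with $\|\sum a_if_i\|\le K\|a\|_r$ for all finitely supported $a$. Thus $Tx=(f_i(x))_i$ is bounded from $\mathcal X$ to $\ell^q$ for a large even $q$.

The coefficient functionals of $(f_i)$ are uniformly bounded. By the Hahn–Banach theorem and reflexivity, they yield a bounded sequence $u_i\in\mathcal X$ with $Tu_i=e_i$. Define $U:\ell^1\to\mathcal X$ by $Ue_i=u_i$. Then $N=U\circ W\circ T$ is bounded, Lipschitz, $C^{1,1}$ and fixed-point-free. Apply Lemma 2 with $\delta_{\mathcal X}=\operatorname{Lip}N$. ∎

Increasing the larger of $k_0,k$ makes $\delta$ arbitrarily large without changing $\eta_f$. So (c) shows that the finite-dimensional criterion fails in every infinite-dimensional uniformly convex space.

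## 4 Existence in Tsirelson's space

Say that $\mathcal X$ has *property $(A_K)$* if, for every weakly null sequence $(u_i)$ in its unit ball and every $n$, there are $i_1<\dots<i_n$ such that
$$\Big\|\sum_{j=1}^n z_ju_{i_j}\Big\|\le K\max_j|z_j|\qquad\text{for all }z\in\mathbb R^n. \tag{11}$$

Tsirelson's original space $T^*$ is reflexive and has a normalized $1$-unconditional basis. Any $n$ successive blocks $v_1,\dots,v_n$ of this basis supported beyond the index $n$ satisfy $\|\sum v_j\|\le2\max\|v_j\|$; see [16,17]. A weakly null sequence in the unit ball has $n$ terms which lie within $1/n$ of such blocks of norm at most one. Hence $T^*$ has property $(A_3)$.

The following lemma is a quantitative $C^{1,1}$ form of the finite-dimensional principle behind [12].

**Lemma 4** *Let $g:[0,1]^n\to\mathbb R$ be differentiable, with*
$$|g'(z)v|\le M\|v\|_\infty,\qquad |g(z+v)-g(z)-g'(z)v|\le M\|v\|_\infty^2,$$
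*the second inequality holding whenever $z,z+v\in[0,1]^n$. Then, for every integer $m\ge1$,*
$$\Big|\frac1n\sum_{i=1}^ng(e_i)-g(0)\Big|\le M\left(\frac4m+\sqrt{\frac{m^m}{n}}\right).$$

**Proof:** We may assume $g(0)=0$, so that $|g|\le M$. Let $\xi_{ij}$, for $i\le n$ and $j\le m$, be independent random variables equal to $1$ with probability $1/m$ and to $0$ otherwise. Define random vectors by
$$v^0=(1,\dots,1),\qquad v^j(i)=\xi_{i1}\cdots\xi_{ij},\qquad z^0=0,\qquad z^j=z^{j-1}+v^j/m,$$
and put $Z=z^m\in[0,1]^n$.

The increment $z^j-z^{j-1}$ has sup norm at most $1/m$. Its conditional mean, given the first $j-1$ stages, is $v^{j-1}/m^2$. The two hypotheses therefore give $|\mathbb Eg(z^j)-\mathbb Eg(z^{j-1})|\le2M/m^2$. Summing over $j$,
$$|\mathbb Eg(Z)|\le2M/m. \tag{12}$$
Let $Z^{(i)}$ be $Z$ with its $i$th coordinate replaced by $1$. The same argument on the face $\{z(i)=1\}$ gives
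$$|\mathbb Eg(Z^{(i)})-g(e_i)|\le2M/m. \tag{13}$$

The coordinates of $Z$ are independent, and each equals $1$ with probability $p=m^{-m}$. Hence
$$\mathbb Eg(Z^{(i)})=p^{-1}\,\mathbb E\big[g(Z)\mathbf 1_{\{Z(i)=1\}}\big].$$
The number $S$ of coordinates equal to $1$ has mean $np$ and variance at most $np$. Thus
$$\Big|\frac1n\sum_i\mathbb Eg(Z^{(i)})-\mathbb Eg(Z)\Big|=\Big|\mathbb E\Big[g(Z)\Big(\frac S{np}-1\Big)\Big]\Big|\le\frac M{\sqrt{np}}.$$
Together with (12) and (13), this proves the lemma. ∎

**Theorem 3** *Let $\mathcal X$ be reflexive with property $(A_K)$. Let $\eta\le\eta_f$ and $(H,x_0,y_0)\in\mathcal C$, and suppose that $\overline{\mathcal B}(x_0,(1+2K)t^*)\subseteq\mathcal D$. Then (1) has a solution in $\overline{\mathcal B}(x_0,t^*)$, however large $k_1$, $k_2$ and $\max\{k_0,k\}$ are. In particular, $\mathcal C$ is solvable on $T^*$ if and only if $\eta\le\eta_f$.*

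**Proof:** Write $B=\overline{\mathcal B}(x_0,t^*)$. By (C5),
$$\|G(x+v)-G(x)-E(x,x)v\|\le k_1\|v\|^2. \tag{14}$$
By (5), $G'(x)=E(x,x)$ is bounded on bounded sets.

We show that $G$ takes weakly convergent sequences in $B$ to sequences converging weakly to the image of the limit. Otherwise, after passing to a subsequence, there are $v\in B$, a weakly null sequence $(u_i)$ with $v+u_i\in B$, and $f\in\mathcal X^*$ such that
$$f\big(G(v+u_i)-G(v)\big)\ge1\quad\text{for all }i. \tag{15}$$
Here $\|u_i\|\le2t^*$. For each $n$, apply (11) to the sequence $u_i/(2t^*)$ and define
$$g(z)=f\Big(G\Big(v+\sum_{j=1}^nz_ju_{i_j}\Big)\Big),\qquad z\in[0,1]^n.$$
The argument of $G$ stays in $\overline{\mathcal B}(x_0,(1+2K)t^*)$. By (11) and (14), $g$ satisfies the hypotheses of Lemma 4 with $M$ independent of $n$. Then (15) gives
$$1\le M\big(4/m+\sqrt{m^m/n}\,\big)\quad\text{for all } m,n.$$
This is false for $m>8M$ and $n$ large.

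A weakly sequentially continuous self-map of a nonempty weakly compact convex subset of a Banach space has a fixed point [18]. The ball $B$ is weakly compact by reflexivity, and $G(B)\subseteq B$ by Lemma 1. Hence (1) has a solution in $B$. The necessity of $\eta\le\eta_f$ is Theorem 1(a). ∎

**Remark 1** The same proof shows that every bounded $C^{1,1}$ map $T^*\to T^*$ has a fixed point.

**Remark 2** In Theorem 3, condition (C5) cannot be replaced by continuous differentiability. Since $T^*$ is separable and reflexive, it has an equivalent norm $|\cdot|$ which is $C^1$ away from $0$. In the basis $(e_i)$ of $T^*$, let $De_i=4^{-i}e_i$ and $v=\sum2^{-i}e_i$. With $\lambda$ as in Theorem 2, the map
$$N(x)=\lambda(|x|)(x-\varepsilon Dx)+\varepsilon(1-\sigma(|x|))v$$
is bounded, $C^1$ and $(1+O(\varepsilon))$-Lipschitz. At a fixed point with $\sigma(|x|)<1$, the vector $Dx$ would be a nonzero multiple of $v$, so the coordinates of $x$ would be unbounded. At a fixed point with $\sigma(|x|)=1$, all coordinates would vanish, although $\sigma(0)=0$. So $N$ has no fixed point. Lemma 2 now gives an unsolvable $C^1$ member of $\mathcal C_0$ on $T^*$ whenever $\eta_\infty<\eta\le\eta_f$.

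## 5 Numerical examples

**Example 1** Take the constants $k_0=0.2169$, $k=0.1084$ and $s=0.1$ of [1, Example 3] as given data. Formula (3) yields
$$\eta_\infty\approx2.0055,\qquad \eta_f\approx2.2565.$$
For $\eta=2.1$, every member of $\mathcal C$ defined on $\mathbb R^m$ or on $T^*$ has a zero, while some member defined on $\ell^2$ has none. For comparison, with $k_1=0.2410$ and $k_2=0.1205$, the criterion of [1] requires $\eta<1.045$. That criterion also gives convergence of (2).

**Example 2** Let $\mathcal X=\mathcal Y=C[0,1]$, $\chi(u)=2u^2/(1+u^2)$ and $0<\varepsilon\le1/24$. Consider
$$H(x)(t)=x(t)-1-\varepsilon\chi(x(0))\big(2\sin z_x(t)+t\big),\qquad z_x(t)=\frac{x(t)-x(0)}{\varepsilon}.$$
In terms of scalar divided differences, take $[x,y;H]=I-E(x,y)$ with
$$(E(x,y)v)(t)=2\chi(x(0))\,\sin[z_x(t),z_y(t)]\,\big(v(t)-v(0)\big)+\varepsilon\,\chi[x(0),y(0)]\,\big(2\sin z_y(t)+t\big)\,v(0).$$
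Let $x_0=y_0=0$. Since $\chi(u)\le|u|$ and $|\chi[u,w]|\le2(|u|+|w|)$, conditions (C1)–(C4) hold with
$$s=0,\qquad\eta=1,\qquad k_0=4+6\varepsilon,\qquad k=6\varepsilon.$$
All factors in $E$ are bounded and Lipschitz, so (C5) holds too. Moreover $\eta\le\eta_f=1/(24\varepsilon)$.

Collocation on any finite mesh containing $0$ gives a system with the same constants in the max-norm. By Theorem 1, every such system has a solution of norm at most $t^*\le2$.

However, $H$ has no zero. A zero would satisfy $x(0)=1$, and $z=z_x$ would be continuous with
$$z(0)=0,\qquad z(t)-2\sin z(t)=t\quad(0\le t\le1).$$
Then $z$ is injective, hence monotone, and $u-2\sin u$ must increase strictly from $0$ to $1$ along its path. To the right of $0$ this function initially decreases. Moving to the left, it increases only until $u=-\pi/3$, where its value is $\sqrt3-\pi/3<1$. This is a contradiction.

## 6 Conclusions

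With equal center constants, conditions (C1)–(C4) have the same existence region in all Banach spaces. With the unequal constants of [1] and $\kappa s<1$, there is an interval $\eta_\infty<\eta\le\eta_f$ in which solvability depends on the space. On this interval, for operators defined on the whole space, the center condition forces a solution exactly when the dimension is finite. Adding (C5) with unrestricted constants forces a solution in Tsirelson's space, but not in the spaces of Theorem 2(b).

Consequently, in those spaces no semilocal criterion involving only $k_0,k,\eta,s$ can allow $\eta>\eta_\infty$, for (2) or for any other method. Our positive results concern existence, and do not assert that (2) converges from $x_0,y_0$. Two points are not settled here: the case $\eta=\eta_\infty$ with $k_0\ne k$ in general spaces that are not uniformly convex, and whether $\delta_{\mathcal X}=1$ is possible in Theorem 2(c) for every superreflexive space.
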